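# Exact random projections for the semidefinite relaxation of the distance geometry problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection replaces the distance equations of a distance geometry instance on $n$ vertices by $k$ random linear combinations. For two kinds of feasible instances, we prove that a value of $k$ nearly linear in $n$ leaves the feasible set of the semidefinite relaxation exactly unchanged, with high probability. For an arbitrary fixed graph whose vertices are drawn independently from a log-concave density on $\mathbb R^K$, it suffices to take $k=nK^2\,\mathrm{polylog}\,n$. For $K\le\sqrt n$ this is optimal in the worst case over graphs, up to the logarithmic factor, even among projections that depend on the data. For an arbitrary point set in which the known distances are those up to a cutoff, $k=2^{O(K)}n$ suffices. If both the graph and the points are arbitrary, $\lfloor n^2/4\rfloor$ combinations may be needed already for $K=1$.

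## 1 Introduction

This paper asks when a Random Projection (RP) of the Distance Geometry Problem (DGP) loses nothing, even after the problem has been made convex.

In the DGP we are given a dimension $K$ and a graph $G=(V,E)$ with $n$ vertices, $m$ edges and edge lengths $d_{ij}$. We look for points $x_i\in\mathbb R^K$, the rows of a matrix $x$, with $\|x_i-x_j\|=d_{ij}$ on every edge. Put $b=(d_{ij}^2)_{ij\in E}$ and $\mathcal A(X)=(X_{ii}-2X_{ij}+X_{jj})_{ij\in E}$. The Semidefinite Programming (SDP) relaxation is
$$\mathcal A(X)=b,\qquad X\succeq0.\tag{1}$$
Liberti, Manca and Poirion [14] proposed to replace it by
$$T\mathcal A(X)=Tb,\qquad X\succeq0,\tag{2}$$
where $T$ is a random $k\times m$ matrix, and to repair the solution by rounding and local optimization. Their theorem bounds the additive error of rank-constrained solutions, in terms of the maximum degree and the $\ell_1$ size of the realization.

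We show that, with high probability, (1) and (2) have *the same solutions* in each of the following cases.

- The graph is arbitrary but fixed, the points are independent samples of a log-concave density, and $k\ge nK^2\,\mathrm{polylog}\,n$ (Theorem 1).
- The points are arbitrary, the edges are the pairs within a cutoff distance, and $k\ge2^{O(K)}n$ (Theorem 2). The protein instances of [14] are generated in this way.

In both cases $m$ may be of order $n^2$. We assume no connectivity or rigidity, and (1) may have many solutions of high rank. Theorem 3 shows that the factor $nK^2$ is needed when $K\le\sqrt n$, and that the graph and the points cannot both be arbitrary.

### 1.1 Earlier results about the DGP

The DGP is **NP**-hard [17]. The relaxation (1) determines $x$ up to congruence precisely when $x$ is *universally rigid*, meaning that all realizations in all dimensions are congruent to it; see [9]. The standard certificates are the positive semidefinite (PSD) stress matrices of Connelly [7].

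Recovery by SDP is known for uniformly sampled distances under incoherence assumptions [19], and for random geometric graphs [12]. Results on matrix completion from a fixed pattern, such as [2, 3], assume a large spectral gap. A generically globally rigid graph has a spanning subgraph with the same property and at most $(K+1)n$ edges [10], but passing to it need not preserve the solutions of (1).

Our use of cliques builds on the facial reduction of [13] and the clique stresses of [12]. Our lower bounds use the quadric obstruction of Connelly and Gortler [8].

### 1.2 Earlier results about RPs

The guarantees for projected linear and conic programs in [22, 15] concern approximate feasibility and optimality. Zhang and Kileel [23, 24] proved Johnson–Lindenstrauss Lemmas (JLL) for images of polynomial maps. These imply that about $nK$ rows, up to logarithms, preserve the residual $\|\mathcal A(X)-b\|$ for all $X$ of rank at most $K$. They give no compression for (2), because the residuals of all PSD matrices form a set of full dimension $m$.

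Exact convex recovery from few random measurements is well understood when the measurements involve the whole matrix [16, 4]. It is governed by the Gaussian width of a cone [1]. We follow that approach. The difficulty here is that every measurement factors through the edges of a graph that we do not control. To our knowledge, no near-linear bound on the relevant width was known for arbitrary graphs, or for cutoff graphs of arbitrary point sets.

## 2 Applying RPs to the SDP relaxation

Throughout, $n\ge4$, $L=\log_2n$, $r=K+1$, and $b=\mathcal A(xx^\top)$ for some $x\in\mathbb R^{n\times K}$. The letters $C,c$ denote positive absolute constants. We write $\alpha\lesssim\beta$ for $\alpha\le L^{C}\beta$. Unmarked norms are Euclidean for vectors and spectral for matrices.

An RP of density $\sigma\in(0,1]$ is a $k\times m$ matrix $T$, independent of the instance, with independent entries. Each entry is zero with probability $1-\sigma$, and is otherwise a centred normal of variance $1/(k\sigma)$.

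We call $T$ *exact* if (1) and (2) have the same solutions. For $\epsilon\in(0,1)$ we call it *$\epsilon$-faithful* if
$$\forall X\succeq0\qquad(1-\epsilon)\|\mathcal A(X)-b\|\le\|T(\mathcal A(X)-b)\|\le(1+\epsilon)\|\mathcal A(X)-b\|.$$
This is a JLL over the whole PSD cone, and it implies exactness.

**Theorem 1.** *Fix any graph $G$ on $n$ vertices, and draw $x_1,\dots,x_n$ independently from a log-concave density on $\mathbb R^K$. With probability at least $1-n^{-10}$ over $x$, the following holds. If*
$$k\ge(\sigma\epsilon)^{-2}\,nK^2L^{C},$$
*then an RP of density $\sigma$ is $\epsilon$-faithful, and hence exact, with probability at least $1-2e^{-c\sigma^2\epsilon^2k}$.*

This covers every nondegenerate Gaussian and the uniform distribution on every convex body, with the same constants.

**Theorem 2.** *Suppose that $V$ is partitioned into cliques of $G$, each joined by edges to at most $\kappa-1$ others. Then, for every $x\in\mathbb R^{n\times K}$ and every*
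$$k\ge C(\sigma\epsilon)^{-2}\kappa^2Kn,$$
*an RP of density $\sigma$ is $\epsilon$-faithful with probability at least $1-2e^{-c\sigma^2\epsilon^2k}$. If $E=\{ij:\|x_i-x_j\|\le R\}$ for some $R>0$, one can take $\kappa=9^K$.*

### 2.1 The cone of residuals

Let $U\in\mathbb R^{n\times r}$ have rows $u_i=(1,x_i)$. Consider the symmetric matrices $H$ with zero diagonal such that $z^\top Hz\ge0$ whenever $U^\top z=0$. Their restrictions $h=(H_{ij})_{ij\in E}$ form a cone $\mathcal K(G,x)\subseteq\mathbb R^E$. For a standard Gaussian vector $g\in\mathbb R^E$, put
$$\mathsf w(G,x)=\mathbb E\sup\{\langle g,h\rangle^2:\ h\in\mathcal K(G,x),\ \|h\|\le1\}.$$
We write $\Gamma$ for the symmetric matrix with entries $g_{ij}$ on the edges and zeros elsewhere.

**Lemma 1.** *If $k\ge C(\sigma\epsilon)^{-2}\mathsf w(G,x)$, then an RP is $\epsilon$-faithful with probability at least $1-2e^{-c\sigma^2\epsilon^2k}$.*

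*Proof.* Given $X\succeq0$, set $H_{ij}=\|x_i-x_j\|^2-(X_{ii}-2X_{ij}+X_{jj})$. If $U^\top z=0$, then $z^\top Hz=2z^\top Xz\ge0$. Hence $b-\mathcal A(X)\in\mathcal K(G,x)$.

The rows of $\sqrt k\,T$ are independent and isotropic, with sub-Gaussian norm at most $C/\sqrt\sigma$. By the matrix deviation inequality [21, Thm. 9.1.1 and Ex. 9.1.8], with probability at least $1-2e^{-v^2}$ all unit vectors $h$ of the cone satisfy
$$\big|\|Th\|-1\big|\le \frac{C\big(\sqrt{\mathsf w(G,x)}+v\big)}{\sigma\sqrt k}.$$
Take $v$ to be a small multiple of $\sigma\epsilon\sqrt k$. □

**Lemma 2.** *(a) If $E$ is partitioned into a set $E_0$ and the edge sets of subgraphs $B_1,B_2,\dots$, then $\mathsf w(G,x)\le|E_0|+\sum_a\mathsf w(B_a,x)$.*

*(b) Let $\mathcal W\subseteq\mathbb R^E$ be a subspace and $\mathcal Y\subseteq\mathbb R^E$ a set. If every $h\in\mathcal K(G,x)$ with $\|h\|\le1$ lies in $\mathcal W+\mathcal Y$, then*
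$$\mathsf w(G,x)\le2\dim\mathcal W+2\,\mathbb E\sup_{y\in\mathcal Y}\langle g,y\rangle^2.$$

*Proof.* (a) Passing to a principal submatrix of $H$ shows that the restriction of $h$ to $B_a$ lies in $\mathcal K(B_a,x)$. Split $\langle g,h\rangle$ over the parts and apply the Cauchy–Schwarz inequality.

(b) Let $P$ be the orthogonal projector onto $\mathcal W$. If $h-y\in\mathcal W$, then $\langle g,h\rangle=\langle Pg,h\rangle+\langle g-Pg,y\rangle$. We have $\mathbb E\|Pg\|^2=\dim\mathcal W$. By Jensen's inequality, adding the independent centred vector $Pg$ to $g-Pg$ can only increase the expected supremum of the squared second term. □

### 2.2 Cutoff graphs

*Proof of Theorem 2.* For a clique $Q$ of the partition, let $\Pi_Q$ be the orthogonal projector of $\mathbb R^Q$ onto $\ker U_Q^\top$, where $U_Q$ consists of the rows indexed by $Q$. Let $\Pi=\bigoplus_Q\Pi_Q$. Write $Q\sim Q'$ if the two cliques are equal or joined by an edge.

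Let $H$ represent $h\in\mathcal K(G,x)$ with $\|h\|\le1$. Since $U^\top\Pi=0$, we have $Y=\Pi H\Pi\succeq0$. The $(Q,Q')$ block of $H-Y$ has the form $U_QP+P'U_{Q'}^\top$. Hence the restriction of $H-Y$ to $E$ lies in a fixed subspace of dimension at most
$$\sum_{Q\sim Q'}r(|Q|+|Q'|)\le2r\kappa n.$$

Put $t_Q=\operatorname{tr}Y_{QQ}$. The diagonal of $H$ vanishes and $I-\Pi_Q$ has rank at most $r$, so
$$t_Q=-\langle I-\Pi_Q,H_{QQ}\rangle\le\sqrt r\,\|H_{QQ}\|_F.$$
Since each $Q$ is a clique, $\sum_Qt_Q^2\le2r$. Since $Y\succeq0$, the nuclear norm of $Y_{QQ'}$ is at most $(t_Q+t_{Q'})/2$. Therefore
$$\langle\Gamma,Y\rangle^2\le\Big(\sum_Qt_Q\sum_{Q'\sim Q}\|\Gamma_{QQ'}\|\Big)^2\le2r\kappa\sum_{Q\sim Q'}\|\Gamma_{QQ'}\|^2.$$
The standard bound $\mathbb E\|\Gamma_{QQ'}\|^2\le C(|Q|+|Q'|)$ [21, §4.4] and Lemma 2(b) give $\mathsf w(G,x)\le Cr\kappa^2n$. Now apply Lemma 1.

For a cutoff graph, choose among the points a maximal set of centres at mutual distances greater than $R/2$. Assign every point to a centre within distance $R/2$. The resulting classes are cliques, and adjacent classes have centres within $2R$ of each other. The balls of radius $R/4$ around the centres are disjoint, so comparing volumes gives $\kappa\le9^K$. □

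### 2.3 Arbitrary graphs

A general graph may have no triangles, so we replace cliques by weak expanders.

Let $B$ be a bipartite graph with sides $V_+,V_-$, with $m_B$ edges, degrees $D_i$ and minimum degree $\delta(B)$. Put $D=\operatorname{diag}(D_i)$. Let $N$ be the $V_+\times V_-$ matrix with entries $(D_iD_j)^{-1/2}$ on the edges and zeros elsewhere. Denote singular values by $s_1\ge s_2\ge\cdots$, so that $s_1(N)=1$. We call $B$ an *expander* if
$$s_2(N)\le1-\gamma,\qquad\text{where }\gamma=\frac1{50L^2}.$$
The next lemma uses a standard extremal argument; compare [18].

**Lemma 3.** *For every $D_0\ge2$, the set $E$ can be partitioned into a set $E_0$ of at most $4nD_0$ edges and bipartite expanders $B_a$ such that $\delta(B_a)\ge D_0$ and $\sum_am_{B_a}/\delta(B_a)\le8nL$.*

*Proof.* Suppose that $m'>4nD_0$ edges remain. Take a bipartite subgraph containing at least half of them, and let $e(W)$ count its edges inside a vertex set $W$. Choose $W$ to maximize $e(W)/|W|^{1+1/L}$. Call the maximum $\rho$ and the induced graph $B$. Since $n^{1/L}=2$, we have $\rho\ge m'/(4n)>D_0$. Comparing $W$ with $W\setminus\{i\}$ gives $\delta(B)\ge\rho$.

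If $A\subset W$ and $|A|\le|W|/2$, the number of edges between $A$ and $W\setminus A$ is
$$e(W)-e(A)-e(W\setminus A)\ge\rho|A|\big(|W|^{1/L}-|A|^{1/L}\big)\ge(2^{1/L}-1)\,e(A)\ge\frac{e(A)}{2L}.$$
So this number is at least a fraction $1/(5L)$ of the sum of the degrees in $A$. By Cheeger's inequality [6], the spectral gap is at least half the squared conductance. Thus $B$ is an expander.

Remove the edges of $B$ and repeat. At each step $m_B/\delta(B)\le4n\,m_B/m'$, and the ratios $m_B/m'$ sum to at most $1+\ln m\le2L$. □

Call a symmetric matrix $\Omega$, indexed by the vertices of $B$, *admissible* if its off-diagonal entries vanish outside the edges. Write $\widetilde\Omega=D^{-1/2}\Omega D^{-1/2}$. When working with $B$ we keep only the rows of $U$ indexed by its vertices.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $B$ be a bipartite expander on at most $n$ vertices with $\delta(B)\ge r^2L^{C_0}$, and draw its points independently from a log-concave density on $\mathbb R^K$. With probability at least $1-n^{-50}$, there is an admissible $\Omega$ such that*
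$$\Omega U=0,\qquad\widetilde\Omega\succeq\frac\gamma2\,\Pi,\qquad|\Omega_{ij}|\lesssim\sqrt r\quad(i\ne j),$$
*where $\Pi$ is the orthogonal projector onto $\ker(U^\top D^{1/2})$.*

We prove this in Section 3.

*Proof of Theorem 1.* Apply Lemma 3 with $D_0=r^2L^{C_0}$. The partition does not depend on $x$ and has fewer than $n^2$ pieces. With probability at least $1-n^{-10}$, Proposition 1 therefore supplies a matrix $\Omega$ for every piece $B$.

Let $H$ represent $h\in\mathcal K(B,x)$ with $\|h\|\le1$, and put $Y=\Pi D^{1/2}HD^{1/2}\Pi$. Then $Y\succeq0$. The difference $H-D^{-1/2}YD^{-1/2}$ has the form $UP^\top+PU^\top$, so it lies in a fixed subspace of dimension at most $r|V(B)|\le2rm_B/\delta(B)$. Since $\widetilde\Omega=\Pi\widetilde\Omega\Pi$ and $H$ has zero diagonal,
$$\frac\gamma2\operatorname{tr}Y\le\langle\widetilde\Omega,Y\rangle=\langle\Omega,H\rangle=2\sum_{ij\in E(B)}\Omega_{ij}h_{ij}\lesssim\sqrt{rm_B}.$$

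With $\Gamma$ restricted to $B$, we have $|\langle\Gamma,D^{-1/2}YD^{-1/2}\rangle|\le\|\widetilde\Gamma\|\operatorname{tr}Y$. The bound for matrix Gaussian series [20] gives
$$\mathbb E\|\widetilde\Gamma\|^2\le CL\,\|\mathbb E\widetilde\Gamma^2\|\le CL/\delta(B).$$
Lemma 2(b) now yields $\mathsf w(B,x)\lesssim rm_B/\delta(B)$. By Lemmas 2(a) and 3,
$$\mathsf w(G,x)\le4nD_0+\sum_a\mathsf w(B_a,x)\lesssim nK^2.$$
Lemma 1 completes the proof. □

### 2.4 Consequences for the DGP solution algorithm

Suppose that $T$ is $\epsilon$-faithful. Then (1) and (2) have the same optimal solutions for every objective function. Taking $X=yy^\top$ shows that the projected nonconvex equations of [14] also have the same solutions as the original ones, in every dimension.

If $x$ is universally rigid, the unique minimizer of the trace over (2) is the Gram matrix of $x$ centred at its centroid. In this case the first step of the algorithm of [14], followed by a matrix factorization, already solves the DGP.

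The conclusion is stable under noise. Suppose that the data are $b+e$, and that $X\succeq0$ fits $T(b+e)$ at least as well as $xx^\top$ does. The triangle inequality then gives $\|\mathcal A(X)-b\|\le2\|Te\|/(1-\epsilon)$.

## 3 Constructing the stress matrix

We prove Proposition 1. An invertible affine change of the points preserves the column space of $U$ and log-concavity, so we assume $\mathbb Eu_iu_i^\top=I$. Write $i\sim j$ for adjacency in $B$. Our starting point is the admissible matrix
$$\Omega^*_{ii}=D_i,\qquad\Omega^*_{ij}=-u_i\cdot u_j\quad(i\sim j).$$
It has the right spectrum, but $\Omega^*U\ne0$. We remove this error in rounds, in the spirit of Gross's golfing scheme [11]. The edges are fixed here, so each round takes its randomness from the positions of a fresh set of vertices.

Put
$$\vartheta=r/\sqrt{\delta(B)}\le L^{-C_0/2}.$$
In this section the exponents hidden in $\lesssim$ do not depend on $C_0$, which is chosen last. Thus any quantity $\lesssim\vartheta$ may be assumed to be at most $\gamma/100$. Since $\delta(B)\le n$, any quantity $\lesssim r^2$ may be assumed to be at most $n$. Counting the edges at the neighbours of $i$ gives
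$$D_i/m_B\le1/\delta(B).\tag{3}$$

Each probabilistic estimate below is asserted with failure probability at most $n^{-110}$, conditionally on whatever has been fixed at that point. We use fewer than $n^{10}$ estimates.

### 3.1 Concentration

Under a log-concave density, every polynomial $f$ of degree at most two satisfies $\|f\|_{L^p}\le Cp^2\|f\|_{L^2}$ for $p\ge2$ [5, Thm. 7]. Minkowski's inequality extends this to polynomials with values in a Euclidean space. We use two consequences. In both, $f_j,g_j$ are such polynomials and $j$ takes at most $n$ values.

**(F1)** Let $\xi_j$ be independent random vectors with $\|\xi_j\|\le\|f_j(x_j)\|\,\|g_j(x_j)\|$, and put $\alpha_j=\|f_j\|_{L^2}\|g_j\|_{L^2}$. Then
$$\|\xi_j\|\lesssim\alpha_j,\qquad\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\lesssim\Big(\sum_j\alpha_j^2\Big)^{1/2}.$$
Indeed, Hölder's inequality gives $\|\xi_j\|_{L^p}\le Cp^4\alpha_j$. Symmetrization and the Khintchine inequality bound the $L^p$ norm of the centred sum by $Cp^{9/2}(\sum\alpha_j^2)^{1/2}$. Apply Markov's inequality with $p=CL$. We also use (F1) for matrices with the Frobenius norm.

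**(F2)** Let $Z_j$ be independent random matrices with at most $n^2$ rows. Suppose that $\|Z_j\|\le\|f_j(x_j)\|$, that $\|f_j\|_{L^2}\le\alpha\le1$, and that $\|\sum\mathbb EZ_jZ_j^\top\|\le2$. Then
$$\Big\|\sum_j(Z_jZ_j^\top-\mathbb EZ_jZ_j^\top)\Big\|\lesssim\alpha.$$
To see this, truncate at $\|Z_j\|\le\alpha L^C$, which changes the mean by at most $\alpha^2$. The truncated summands have norm $\lesssim\alpha^2$ and total variance $\lesssim\alpha^2$. The claim follows from the matrix Bernstein inequality [20].

Let $N'$ be the $V_+\times V_-$ matrix with entries $N_{ij}\,u_i\cdot u_j$, and let $N''$ be the block matrix with blocks $N_{ij}\,u_ju_i^\top$. Suppose also that a set $S$ contains each vertex independently with probability $q$, where $1/q\lesssim1$. Let $N^S$ be the restriction of $N/q$ to $S$.

**Lemma 4.** *We have $\|N'\|\le2$, and each of $s_{r+1}(N')$, $s_{r^2+1}(N'')$ and $s_2(N^S)$ is at most $1-3\gamma/4$.*

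*Proof.* Up to zero rows and columns, each of the three matrices is a matrix $M$ with blocks
$$M_{ij}=N_{ij}(z_i\otimes I_h)^\top O(z_j\otimes I_h),$$
where the $z_i\in\mathbb R^p$ are independent, $\mathbb Ez_iz_i^\top=I$, and $O$ is orthogonal. The three choices are:

- for $N'$: $z_i=u_i$, $h=1$ and $O=I$;
- for $N''$: $z_i=u_i$, $h=r$, and $O$ swaps the two tensor factors;
- for $N^S$: $z_i=\mathbf 1_{i\in S}/\sqrt q$, $h=1$ and $O=1$.

Let $M'$ have blocks $N_{ij}O(z_j\otimes I_h)$. Every row and column of $N$ has squared norm at most $1/\delta(B)$. The block columns of $M'$ are independent, with norms at most $\|z_j\|/\sqrt{\delta(B)}$. By (F2),
$$\|M'M'^\top-NN^\top\otimes I_{ph}\|\lesssim\vartheta.$$

Now fix the $z_j$ with $j\in V_-$. They satisfy $\|z_j\|\lesssim\sqrt r$. The block rows of $M$ are independent, with norms at most $\|z_i\|\max_j\|z_j\|/\sqrt{\delta(B)}$, and $\mathbb EM^\top M=M'^\top M'$. By (F2) again, $\|M^\top M-M'^\top M'\|\lesssim\vartheta$.

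By Weyl's inequality, the squared singular values of $M$ are within $\gamma/100$ of those of $N\otimes I_{ph}$, after padding with zeros. The latter matrix has $s_1=1$ and $s_{ph+1}\le1-\gamma$. □

Let $\psi$ be the vector formed by an $L^2$-orthonormal basis of the polynomials of degree at most two, and put $\psi_i=\psi(x_i)$. It has at most $r^2$ entries. Put
$$\Sigma_i=\frac1{D_i}\sum_{j\sim i}u_ju_j^\top,\qquad\Psi=\sum_{i\in V_+}\frac{D_i}{m_B}\psi_i\psi_i^\top.$$
By (F1), (F2) and (3),
$$\|u_i\|^2\lesssim r,\quad\|\psi_i\|\lesssim r,\quad|u_i\cdot u_j|\lesssim\sqrt r\ \ (i\ne j),\quad\|\Sigma_i-I\|\le\gamma/4,\quad\Psi\succeq I/2.\tag{4}$$

### 3.2 Approximate equilibrium

Let $\eta_i=\pm1$ for $i\in V_\pm$. For an admissible $\Omega$, define the *loads* $\ell_i=\sum_j\Omega_{ij}u_j$, which are the rows of $\Omega U$. Define also
$$t(\Omega)=\frac1{m_B}\sum_i\eta_i\Omega_{ii}\psi_i,\qquad\tau(\Omega)=\frac1{m_B}\sum_i\eta_i\Omega_{ii}u_iu_i^\top.$$
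The edge terms cancel in the identity
$$\sum_{i\in V_+}u_i\ell_i^\top-\sum_{j\in V_-}\ell_ju_j^\top=m_B\,\tau(\Omega).\tag{5}$$
So the loads can vanish only if the diagonal is balanced, in the sense that $\tau=0$. Since $uu^\top$ is a linear function of $\psi$, we also have
$$t=\mathbb E[(t\cdot\psi)\psi],\qquad\tau=\mathbb E[(t\cdot\psi)uu^\top],\tag{6}$$
where the expectations are over one fresh point.

**Lemma 5.** *With probability at least $1-n^{-50}$ over $x$, the bounds (4) and the bounds on $N',N''$ in Lemma 4 hold, and there is an admissible $\Delta$ with*
$$\|\widetilde\Delta\|\lesssim\vartheta,\quad|\Delta_{ij}|\lesssim\sqrt r\ \ (i\ne j),\quad\|(\Omega^*+\Delta)U\|_F\le n^{-20},\quad\|t(\Omega^*+\Delta)\|\le n^{-20}.$$

*Proof.* **Step 1: classes.** Let $J=\lceil30L\rceil$ and $q=1/(2J+1)$. Assign the vertices uniformly to classes $S_0,\dots,S_{2J}$, independently of each other and of $x$. For a class $S$, let $d_i$ be the number of neighbours of $i$ in $S$. By (F1),
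$$|d_i-qD_i|\le\gamma qD_i/10$$
for every vertex and every class. Double counting gives $\sum_{i\in S\cap V_+}D_i\ge qm_B/2$, so the induced graph $B[S]$ has $m_S\ge q^2m_B/4$ edges.

The normalized matrix of $B[S]$ is obtained from $N^S$ by scaling rows and columns by factors at most $(1-\gamma/10)^{-1/2}$. By Lemma 4, its second singular value is at most $1-\gamma/2$.

Let $\chi_i=\mathbf 1_{i\in S_0}/q$, and start from
$$\Omega^0_{ii}=\chi_iD_i,\qquad\Omega^0_{ij}=-\chi_i\chi_j\,u_i\cdot u_j\quad(i\sim j).$$
The average of $\Omega^0$ over the choice of classes is $\Omega^*$. Its loads are $\ell_i=\chi_i\sum_{j\sim i}(I-\chi_ju_ju_j^\top)u_i$. Applying (F1) conditionally on $u_i$ and $\chi_i$ gives
$$\|\ell_i\|/D_i\lesssim\vartheta.\tag{7}$$
Since $\sum\eta_iD_i=0$, both $t(\Omega^0)$ and $\tau(\Omega^0)$ have mean zero. By (F1) and (3),
$$\beta_0:=\|t(\Omega^0)\|+\|\tau(\Omega^0)\|_F\lesssim\vartheta.$$

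We now fix the classes and reveal the positions one class at a time. Before round $\nu$, the current matrix is supported on $S_0\cup\dots\cup S_{\nu-1}$ and depends only on the positions of those vertices. We call them *old*.

**Step 2: balancing the diagonal.** In round $\nu=1,\dots,J$, let $\pi$ be the probability vector on $S_\nu\cap V_+$ proportional to the degrees $D_i$. By (3), $\sum\pi_i^2\lesssim1/\delta(B)$. With $t,\tau$ the current values, set
$$\Omega_{ii}=-m_B\pi_i\,(t\cdot\psi_i)\qquad(i\in S_\nu\cap V_+).$$
The new values are
$$t-\sum_i\pi_i(t\cdot\psi_i)\psi_i\qquad\text{and}\qquad\tau-\sum_i\pi_i(t\cdot\psi_i)u_iu_i^\top.$$
They have conditional mean zero by (6). By (F1), the sum $\beta_\nu$ of their Euclidean and Frobenius norms satisfies $\beta_\nu\lesssim\vartheta\beta_{\nu-1}$, so $\beta_\nu\le\beta_{\nu-1}/2$. Consequently
$$\beta:=\beta_J\lesssim n^{-30}\vartheta,\qquad|\Omega_{ii}|/D_i\lesssim\vartheta\quad(i\in S_1\cup\dots\cup S_J).\tag{8}$$
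The remaining rounds do not change the diagonal, so $t$ and $\tau$ are now fixed.

**Step 3: a routing round.** For $J<\nu\le2J$, let $S=S_\nu$ and $S_\pm=S\cap V_\pm$, and let $d_i$ refer to $S$. Put $c_i=\ell_i/d_i$. We first move the old loads onto $S$ by setting
$$\Omega_{ij}=\Omega_{ji}=-c_i\cdot u_j\qquad(i\text{ old},\ j\in S,\ i\sim j).\tag{9}$$
A vertex $j\in S$ receives the load $-F_ju_j$, where
$$F_j=\sum_{i\sim j,\ i\text{ old}}u_ic_i^\top$$
does not depend on the positions in $S$. Put
$$a=\max_i\|\ell_i\|/D_i,\qquad f=\max_{j\in S}\|F_j\|_F/D_j,$$
where the $\ell_i$ are the loads before the round.

We cancel the new loads by a matrix-valued flow in $B[S]$. Define
$$M_i=F_i^\top+\frac{d_im_B}{m_S}\tau\quad(i\in S_+),\qquad M_j=F_j\quad(j\in S_-).$$
By (5), $\sum_{S_+}M_i=\sum_{S_-}M_j$. Hence the function $\phi_i=\eta_iM_i/d_i$ has mean zero under the stationary measure of the random walk $P$ on $B[S]$. The lazy walk $P_0=(I+P)/2$ has spectral gap at least $\gamma/4$, and all stationary probabilities are at least $n^{-2}$. Therefore
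$$\max_i\|(P_0^s\phi)_i\|_F\le\min\{1,\ n(1-\gamma/4)^s\}\max_i\|\phi_i\|_F.$$
The series $\Phi=\frac12\sum_{s\ge0}P_0^s\phi$ converges and solves $(I-P)\Phi=\phi$. For an edge with $i\in S_+$ and $j\in S_-$, put $Z_{ij}=\Phi_i-\Phi_j$. Summing over edges of $B[S]$, we get
$$\sum_jZ_{ij}=M_i,\qquad\sum_iZ_{ij}=M_j,\qquad\|Z_{ij}\|_F\lesssim f+\beta.$$
These matrices do not depend on the positions in $S$ either. On the edges of $B[S]$ we set
$$\Omega_{ij}=\Omega_{ji}=u_i^\top Z_{ij}u_j.\tag{10}$$

After (9) and (10) the loads are as follows, with each sum running over the neighbours in $S$:
$$\begin{aligned}
&\sum_j(I-u_ju_j^\top)c_i&&\text{at an old vertex }i,\\
&\sum_j(u_ju_j^\top-I)Z_{ij}^\top u_i+\frac{d_im_B}{m_S}\tau u_i&&\text{at }i\in S_+,\\
&\sum_i(u_iu_i^\top-I)Z_{ij}u_j&&\text{at }j\in S_-.
\end{aligned}$$
For a fixed matrix $Z$ and a fresh point, (F1) gives $\|Zu\|\lesssim\|Z\|_F$. Given the position of the vertex under consideration, each of the three sums has independent centred terms. By (F1), the new value $a'$ of $a$ satisfies
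$$a'\lesssim(a+f)\,\vartheta/\sqrt r+\beta.\tag{11}$$

We next bound the size of the changes. The entries (10) are $\lesssim f+\beta$. Since $N$ is nonnegative and has norm one, they change $\widetilde\Omega$ by $\lesssim f+\beta$ in norm. The entries (9) are $\lesssim a$. For vectors $y,z$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{i\text{ old}}\ \sum_{j\in S,\,j\sim i}\frac{y_i(c_i\cdot u_j)z_j}{\sqrt{D_iD_j}}\Big|\le\Big(\sum_iy_i^2\,c_i^\top\Sigma_ic_i\Big)^{1/2}\|z\|\le\sqrt2\,\max_i\|c_i\|\,\|y\|\,\|z\|.\tag{12}$$
Also, $F_j$ is the product of a matrix of norm at most $\|D_j\Sigma_j\|^{1/2}$ and the matrix with rows $c_i$, $i\sim j$. Hence
$$\|F_j\|_F\le\sqrt2\,D_j\max_i\|c_i\|.\tag{13}$$
Thus $f\lesssim a$, and the round changes $\widetilde\Omega$ by $\lesssim a+\beta$.

**Step 4: the first routing round.** Here (4), (7) and (8) give only $a\lesssim\sqrt r\,\vartheta$. We show that nevertheless $f\lesssim\vartheta$, and that the round changes $\widetilde\Omega$ by $\lesssim\vartheta$.

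The contribution of $S_0$ obeys these bounds by (7), (12) and (13). For $i\in S_1\cup\dots\cup S_J$ we have $c_i=(\Omega_{ii}/d_i)u_i$. After normalization, the corresponding entries (9) form a submatrix of $N'$ with rows multiplied by $-\Omega_{ii}/d_i$. By (8) and Lemma 4, its norm is $\lesssim\vartheta$.

The contribution of a class $S_\nu$, $1\le\nu\le J$, to $F_j$ is
$$-\sum_{i\sim j,\ i\in S_\nu\cap V_+}\frac{m_B\pi_i}{d_i}\,(t\cdot\psi_i)\,u_iu_i^\top,$$
where $t$ is the value before round $\nu$. The coefficients $m_B\pi_i/d_i$ are $\lesssim1$ and depend only on the classes. Condition on the positions revealed before round $\nu$. By (6), the mean of the sum has Frobenius norm $\lesssim D_j\beta_{\nu-1}$. By (F1), its deviation from the mean is $\lesssim r\sqrt{D_j}\,\beta_{\nu-1}\le D_j\beta_{\nu-1}$.

Summing over $\nu$ gives $f\lesssim\vartheta$, which also bounds the change due to (10). By (11), $a\lesssim\vartheta$ after this round.

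**Step 5: iteration and averaging.** In each later round, (11) and (13) give $a'\le a/2+L^C\beta$. So $a\lesssim\vartheta$ throughout these rounds, and $a\le n^{-30}$ at the end. Let $\Delta^0$ be the total change made to $\Omega^0$ in the $2J$ rounds. Then
$$\|\widetilde{\Delta^0}\|\lesssim\vartheta,\quad|\Delta^0_{ij}|\lesssim\sqrt r\ \ (i\ne j),\quad\|(\Omega^0+\Delta^0)U\|_F\le n^{-28},\quad\|t(\Omega^0+\Delta^0)\|\le n^{-28}.$$

The probability over positions and classes that some estimate of this section fails is at most $n^{-100}$. On that event, redefine $\Delta^0=0$. By Markov's inequality, with probability at least $1-n^{-50}$ the positions $x$ are such that the conditional probability of failure is at most $n^{-50}$.

Fix such an $x$. It satisfies (4) and the bounds on $N',N''$, since these depend on $x$ alone. By (4), both $\|\Omega^0U\|_F$ and $\|t(\Omega^0)\|$ are at most $n^5$ for every choice of classes. Let $\Delta$ be the average of $\Delta^0$ over the classes. Then $\Omega^*+\Delta$ is the average of $\Omega^0+\Delta^0$. The maps $\Omega\mapsto\Omega U$ and $\Omega\mapsto t(\Omega)$ are linear, so all four claims follow. □

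### 3.3 Exact equilibrium

*Proof of Proposition 1.* Start from the matrix $\Omega^*+\Delta$ of Lemma 5, and let $t=t(\Omega^*+\Delta)$. Subtract $D_i\,\psi_i^\top\Psi^{-1}t$ from the diagonal entry of each $i\in V_+$. By (4), each of these changes is at most $2n^{-18}$ in absolute value. The new matrix has $t=0$, hence $\tau=0$, and its load vector $\ell$ has norm at most $n^{-15}$.

Consider the linear map
$$\mathcal R:(\mathbb R^r)^{V(B)}\to\mathbb R^{E(B)},\qquad(\mathcal Rv)_{ij}=u_i\cdot v_j+v_i\cdot u_j.$$
Its transpose sends edge weights to the loads that they produce. With $w_i=\sqrt{D_i}\,v_i$, and with $w_\pm$ the parts of $w$ on the two sides,
$$\|\mathcal Rv\|^2=\sum_iw_i^\top\Sigma_iw_i+2\,w_+^\top N''w_-.$$
By (4) and Lemma 4, this is at least $\frac\gamma2\|w\|^2\ge\frac\gamma2\|v\|^2$ on a subspace of codimension $r^2$.

For each $A\in\mathbb R^{r\times r}$, the vector with $v_i=Au_i$ on $V_+$ and $v_j=-A^\top u_j$ on $V_-$ lies in $\ker\mathcal R$. By (4), the $u_i$ with $i\in V_+$ span $\mathbb R^r$, so these vectors form a space of dimension $r^2$. This space is therefore the whole kernel, and every nonzero singular value of $\mathcal R$ is at least $\sqrt{\gamma/2}$.

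Since $\tau=0$, identity (5) says that $\ell$ is orthogonal to the kernel. Hence there are edge weights $\omega$ with $\mathcal R^\top\omega=-\ell$ and $\|\omega\|\le\sqrt{2/\gamma}\,n^{-15}$. Adding them gives an admissible $\Omega$ with
$$\Omega U=0,\qquad\|\widetilde\Omega-\widetilde{\Omega^*}\|\le\gamma/4,\qquad|\Omega_{ij}|\lesssim\sqrt r\quad(i\ne j).$$

The eigenvalues of $\widetilde{\Omega^*}$ are the numbers $1\pm s_a(N')$ and possibly $1$. By Lemma 4, at most $r$ of them are below $3\gamma/4$. So at most $r$ eigenvalues of $\widetilde\Omega$ are below $\gamma/2$. Its kernel contains the $r$ independent columns of $D^{1/2}U$, which account for all of these. Therefore $\widetilde\Omega\succeq\frac\gamma2\Pi$. □

## 4 Assessment of the bounds

The following lower bounds apply to every matrix $T$, including one chosen with full knowledge of $G$ and $x$.

**Theorem 3.** *(a) For all $n\ge4$ and $K\ge1$ there is a graph on $n$ vertices with the following property. If its points are drawn independently from any density on $\mathbb R^K$, then almost surely every exact $T$ has at least $n\min\{n,K^2\}/24$ rows.*

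*(b) For all $n\ge4$ there is a feasible instance with $n$ vertices and $K=1$ for which every exact $T$ has at least $\lfloor n^2/4\rfloor$ rows.*

*Proof.* Suppose that $b$ is interior to the convex cone $\{\mathcal A(X):X\succeq0\}$ and that $k<m$. For a small nonzero $e\in\ker T$, there is $X\succeq0$ with $\mathcal A(X)=b+e$. So $T$ is not exact.

We claim that $b$ is interior if $G$ is bipartite and each component admits a polynomial $f$ of degree at most two with $\eta_if(x_i)>0$ at all its vertices. This is the obstruction of [8]. If the claim failed, a supporting hyperplane would give $\omega\ne0$ with $\langle\omega,\mathcal A(X)\rangle\ge0$ for all $X\succeq0$ and $\langle\omega,b\rangle=0$. The Laplacian $\Omega$ with edge weights $\omega$ would then be PSD and satisfy $\Omega U=0$. Identity (5), applied to each component, would give $\sum_i\eta_i\Omega_{ii}f(x_i)=0$. Hence the diagonal of $\Omega$ would vanish, so $\Omega=0$, a contradiction.

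For (a), let $s=\big\lfloor\frac12\min\{n,\binom{K+2}2\}\big\rfloor$. Take $\lfloor n/(2s)\rfloor$ disjoint complete bipartite graphs with sides of size $s$, and add isolated vertices. Then $m\ge ns/4\ge n\min\{n,K^2\}/24$. The polynomials of degree at most two form a space of dimension $\binom{K+2}2\ge2s$. Almost surely they interpolate arbitrary values on each component, so the claim applies.

For (b), take the complete bipartite graph with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Place one side at positive coordinates and the other at negative coordinates, and use $f(x)=x$. □

For $K\le\sqrt n$, Theorems 1 and 3 determine the number of constraints needed for log-concave points, in the worst case over graphs: it is $nK^2$ up to a power of $\log n$. The rank-constrained problem needs only about $nK$ [23, 24]. Preserving the convex relaxation therefore costs a further factor $K$, up to logarithms.

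The linear dependence on $n$ in Theorem 2 is also necessary. A path is a cutoff graph, and every positive vector $b$ is interior for it.

The experiments of [14] use $k<n$, which is below the range of our theorems. We have not optimized the power of the logarithm in Theorem 1, and we make no claim about running times. We do not know whether the logarithms can be removed.
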